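# SHARP BOUNDS ON CLUSTER BREAK-UP IN $d$-DIMENSIONAL $L^1pTV$ MINIMIZATION OF BINARY DATA, FOR $d\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the global minimizers of the discrete $L^1pTV$ functional, $0<p\le1$, depend on the fidelity parameter $\lambda$. The data are binary and lie on a cubic grid of $N$ pixels in a fixed dimension $d\ge2$, with nearest-neighbor differences, free boundary and even side length. In one dimension, the hyperplane traversal algorithm of Moon and Asaki follows these minimizers for all $\lambda$ without ever breaking up a cluster. We show that for $d\ge2$ the worst-case number of break-ups is $\Theta(N^{5/3})$ and the worst-case number of critical values of $\lambda$ is $\Theta(N^{2/3})$. The lower bounds come from explicit images whose minimizers are constant outside an arbitrarily small fixed fraction of the grid, with a color that runs through any prescribed sequence of length $\Omega(N^{2/3})$. The break-ups separate pixels that have more neighbors inside their cluster than outside, which the rule conjectured by Moon and Asaki for higher dimensions does not allow.

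## 1. Introduction

In this paper, we determine how often clusters must break up when one solves, for all $\lambda>0$, the problem

$$\min_{u\in\mathbb R^\Omega}\Big\{G_p(u)\equiv\sum_{xy\in E}|u_x-u_y|^p+\lambda\sum_{x\in\Omega}|f_x-u_x|\Big\}.\tag{1}$$

Here $\Omega=\{1,\dots,n\}^d$ is a grid of $N=n^d$ pixels, $E$ is the set of nearest-neighbor pairs, $0<p\le1$, and $f\in\{0,1\}^\Omega$. The boundary is free, and "minimizer" always means global minimizer. A *cluster* of $u$ is a maximal connected set on which $u$ is constant.

For $d=1$, the hyperplane traversal (ht) algorithm of Moon and Asaki [13] starts from $u=f$ and lowers $\lambda$. Its clusters merge but never break up, so on binary data it produces minimizers for every $\lambda$ in $O(N)$ cluster moves. Moon and Asaki observe that break-ups are needed in higher dimensions. They conjecture [13, Section 5.1] that similar results can be recovered by permitting a break-up only where a pixel has at least as many neighbors outside its cluster as inside.

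We show how far any such extension can go. Fix $d\ge2$ and let $n$ be large and even. For every binary image, the minimizers can be followed for all $\lambda$ through $O(N^{2/3})$ critical values and with $O(N^{5/3})$ break-ups. Both orders are attained, however one chooses among minimizers (Theorem 5.1). In our examples, $\Omega(N^{5/3})$ of the break-ups take place where the proposed rule, applied to the current minimizer, forbids them.

The lower bounds follow from a more general statement (Theorem 4.1). Given $\varepsilon>0$ and an interval in $(0,1)$, there are $\Omega(N^{2/3})$ values of $\lambda$ in the interval and a set of $(1-\varepsilon)N$ pixels whose common color in the minimizer can be prescribed independently at each of these values. The main device is a one-pixel-wide path that acts as a band-pass filter in $\lambda$. The color at its far end is felt at its near end only when $2/\lambda$ is very close to a chosen fraction. Paths of length $O(H)$ distinguish on the order of $H^2$ fractions, and all of them fit in the grid when $H$ has order $N^{1/3}$.

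The dependence on $\lambda$ matters because of its use in finding scales. Chan and Esedoḡlu [4] proposed to select scales from the jumps of the $L^1TV$ fidelity term, and Morgan and Vixie [14] identified $L^1TV$ for binary data with a flat norm at scale $\lambda$. Our count of critical values is the largest number of such scales that a binary image can have in the discretization (1), up to a constant factor.

We now review related bounds. With quadratic fidelity, clusters never break up on an unweighted path [6], but they can on other graphs [11]. The closest quantitative result is due to Bento, Furmaniak and Ray [1]. They obtain $\Theta(N^2)$ break-ups on a path, using quadratic fidelity, unequal edge weights and exponentially large data.

Problem (1) is also a parametric minimum cut problem. Such problems have nested solutions when the parameter pushes all vertices toward the same side [8], whereas here it pushes black and white pixels toward opposite sides. Without monotonicity, the number of breakpoints can be exponential (Carstensen [3]), and superpolynomial even on planar graphs (Gajjar and Radhakrishnan [7]). Those constructions choose large weights freely. In (1) there are no weights to choose, and the only freedom is one bit per pixel. We know of no earlier superlinear lower bound on break-ups in this setting.

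In Section 2 we collect properties of (1), including the upper bounds. In Section 3 we construct the images, and in Section 4 we find their minimizers at selected values of $\lambda$. In Section 5 we count break-ups over all $\lambda$ and return to the conjecture. Section 6 is a summary.

## 2. Properties of the discrete $L^1pTV$ function for binary data

We begin with the level set argument of [4], which also removes the dependence on $p$.

**Lemma 2.1.** *The minimum in (1) is attained at a binary $u$ and does not depend on $p$. If all binary minimizers take the same value at a pixel, then every minimizer takes that value there.*

*Proof.* If $u\notin[0,1]^\Omega$, truncating $u$ to $[0,1]$ strictly lowers $G_p$. For $u\in[0,1]^\Omega$ we have

$$G_p(u)\ge G_1(u)=\int_0^1G_1(\mathbf 1_{\{u>\xi\}})\,d\xi,$$

and $G_p=G_1$ on binary vectors. This proves the first statement. It also shows that if $u$ is a minimizer, then $\mathbf 1_{\{u>\xi\}}$ is a binary minimizer for almost every $\xi\in(0,1)$. The second statement follows. □

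The minimum value $V(\lambda)$ is therefore a minimum of finitely many affine functions of $\lambda$.

**Definition 2.1.** A *critical value* is a $\lambda>0$ at which the slope of $V$ changes. A *solution path* is a list $u^0,\dots,u^k$, together with numbers $\infty=\kappa_0>\dots>\kappa_{k+1}=0$, such that $u^i$ is a minimizer for all $\lambda\in(\kappa_{i+1},\kappa_i)$.

By continuity, $u^i$ is also a minimizer at the positive finite endpoints of its interval.

**Definition 2.2.** A *split* of a partition replaces one of its sets by two nonempty sets, and a *merge* is the reverse operation. Let $\operatorname{br}(u,u')$ be the least number of splits in a sequence of splits and merges that turns the clusters of $u$ into those of $u'$. A solution path has $\sum_i\operatorname{br}(u^i,u^{i+1})$ *break-ups* and $\sum_i|\{x:u^i_x\ne u^{i+1}_x\}|$ *pixel changes*.

The next lemma is Jarník's count for convex lattice polygons [10], applied to $V$.

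**Lemma 2.2.** *There are at most $\frac32((d+1)N)^{2/3}$ critical values. For fixed $d$, some solution path has $O(N^{5/3})$ break-ups and $O(N^{5/3})$ pixel changes.*

*Proof.* Each affine piece of $V$ has the form $A+\lambda B$ with integers $0\le A\le dN$ and $0\le B\le N$. As $\lambda$ increases through a critical value, $A$ increases by some $a\ge1$ and $B$ decreases by some $b\ge1$, and the critical value is $a/b$. The pairs $(a,b)$ are thus distinct, and the sum of all the numbers $a+b$ is at most $(d+1)N$. For any $R>0$, at most $R^2/2$ pairs have $a+b\le R$, and at most $(d+1)N/R$ have $a+b>R$. Take $R=((d+1)N)^{1/3}$.

Now choose one binary minimizer for each piece of $V$. Each transition costs at most $N$ splits and $N$ pixel changes. □

From now on we fix $d\ge2$, a number $0<\varepsilon<1$, and an interval $I=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+<1$. Constants may depend on $d$, $\varepsilon$ and $I$. We also fix an integer

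$$\theta>2d/\lambda_-.$$

For binary $u$ we write $s=2u-1$ and $g=2f-1$, and we call $+1$ *black* and $-1$ *white*. Then

$$2G_p(u)-\lambda N=\sum_{xy\in E}|s_x-s_y|-\lambda\sum_xg_xs_x.\tag{2}$$

**Definition 2.3.** A pixel is an *anchor* if it lies in a cube of $\theta^d$ pixels on which $g$ is constant.

The following is a grid version of the fact that $L^1TV$ preserves large balls contained in the data (see [15]).

**Lemma 2.3.** *For $\lambda\in I$, every minimizer agrees with the data at every anchor.*

*Proof.* By Lemma 2.1 it suffices to treat a binary minimizer $s$. Let $Q$ be a cube of side $\theta$ on which $g$ is, say, black. Suppose that $S=\{x\in Q:s_x=-1\}$ is nonempty, and recolor $S$ black.

Consider an axis-parallel line meeting $Q$. If one of its pixels in $Q$ was already black, the number of jumps along the line does not increase. Otherwise the line contains $\theta$ pixels of $S$, and the number of jumps increases by at most $2$. There are at most $d|S|/\theta$ lines of the second kind. So $G_p$ changes by at most $(2d/\theta-\lambda)|S|<0$, a contradiction. □

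An edge from a pixel $x$ to an anchor $y$ thus contributes $1-g_ys_x$ to (2). We say that the *field* at $x$ is $\lambda g_x$ plus the sum of the colors of its neighboring anchors.

## 3. Construction of the images

We first give an example. Take a row of pixels with black anchors on one side and white anchors on the other. The two walls cancel, so the field along the row is $\pm\lambda$, according to the data. Now let the walls exchange colors, with an offset of one pixel. At one place, which we call a *notch*, both walls are white, and the field there has an extra term $-2$.

Arrange that the data between successive notches sum to $2,3,2,3,\dots$. At $\lambda=4/5$ the partial sums of the field can be kept in $[-2/5,6/5]$. At any other $\lambda$ they drift by $5\lambda-4$ for every two notches. We will see that one end of the row influences the other exactly when these sums stay in a range of length less than $2$. A long row of this kind therefore transmits only near $\lambda=4/5$.

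### 3.1. Tiles

Put $v=\theta+1$ and $w=2v+1$. A *regular tile* is a translate of $\{-v,\dots,v\}^d$. Some tiles contain a *wire*, which is a path of pixels joining the centers of two faces. We color the pixels off the wire as follows, first in the lowest dimension in which each pattern exists.

- **Plain** (dimension 2). The wire is $\{x_2=0\}$. The set $\{x_2>0\}$ is black and $\{x_2<0\}$ is white.
- **Notched** at $j\in\{0,1\}$ (dimension 2). The wire is $\{x_2=0\}$. The sets $\{x_1>j,\,x_2>0\}$ and $\{x_1<j,\,x_2<0\}$ are black. The sets $\{x_1\le j,\,x_2>0\}$ and $\{x_1\ge j,\,x_2<0\}$ are white.
- **Bent** (dimension 3). The wire consists of $(i,0,0)$ and $(0,i,0)$ for $0\le i\le v$. The black set is
$$\{x_1,x_2\ge0,\ x_3>0\}\cup\{x_1,x_2>0,\ x_3\ge0\}\cup\{x_1,x_2\le0,\ x_3<0\}.$$
The white set is the union, over $k=1,2$, of $\{x_k<0,\ x_3\ge0\}$ and $\{x_k>0,\ x_3<0\}$.

To pass from dimension $k$ to $k+1$, keep the pattern on $\{x_{k+1}=0\}$, make $\{x_{k+1}>0\}$ black, and make $\{x_{k+1}<0\}$ white. Repeat until the dimension is $d$. Tiles may be rotated and reflected. The *wall sum* of a wire pixel is the sum of the colors of its neighbors in the tile that are off the wire.

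**Lemma 3.1.** *In each of these tiles, every pixel off the wire is an anchor. Every wall sum is $0$, except at the notch $(j,0,\dots,0)$ of a notched tile, where it is $-2$.*

*Proof.* In the lowest dimension, each set listed above is a box with all sides at least $\theta$. The wall sums for plain and notched tiles are immediate. In a bent tile, a pixel $(i,0,0)$ with $i\ge1$ has black neighbors $(i,1,0),(i,0,1)$ and white neighbors $(i,-1,0),(i,0,-1)$. The other arm is symmetric. The origin has black neighbors $(0,0,\pm1)$ and white neighbors $(-1,0,0),(0,-1,0)$.

When a dimension is added, the two new halves are monochromatic boxes with all sides at least $\theta$. A black cube $Q$ in the middle layer extends to the black cube $Q\times\{0,\dots,\theta-1\}$, and a white cube extends in the opposite direction. Each wire pixel gains one neighbor of each color. □

### 3.2. Modules, the hub and routes

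Let $n$ be large and even, and set

$$q=2\lceil n^{2/3}\rceil,\qquad \nu=\lceil n^{(d-2)/3}\rceil,\qquad H=\lfloor\nu(q-3)/3\rfloor.\tag{3}$$

Divide each of the axes $x_2,\dots,x_d$ into $M=\lfloor n/w\rfloor$ intervals. All have length $w$, except that the last one absorbs the remainder. This divides $\Omega$ into *rows* parallel to the $x_1$-axis, indexed by $(j_2,\dots,j_d)\in\{1,\dots,M\}^{d-1}$. List the rows indexed by $\{1,\dots,M-1\}^{d-1}$ in serpentine order, so that consecutive rows share a face. The center line of the first row on the list is the *link*.

Along the $x_1$-axis we divide $\Omega$ into *modules*. A module of depth $m$ has a *core*, made of one or more consecutive hyperplanes $\{x_1=\text{const}\}$, and $m$ *layers* of thickness $w$ on each side. The layers are numbered $\pm1,\dots,\pm m$ outward from the core. We place in succession

- $\lfloor\varepsilon n/(3(2qw+1))\rfloor$ *long* modules, of depth $q$, with one-hyperplane cores;
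- $\lfloor\varepsilon n/(3(4w+1))\rfloor$ *short* modules, of depth $2$, with one-hyperplane cores;
- one *final* module, of depth $2$, whose core takes up all the remaining space.

**Definition 3.1.** The *hub* $Z$ is the union of all the cores and the link.

The hub is connected. The final core has thickness at least $n-2\varepsilon n/3-4w$, so $|Z|\ge(1-\varepsilon)N$ for large $n$.

A *tile* is the intersection of a layer and a row. The tiles in listed rows are regular. We give $\Omega$ a background coloring:

- On $Z$, put $g_x=(-1)^{x_1+\dots+x_d}$.
- In the row of the link, use plain tiles with the link as their wire. They are identical in all positive layers and have reversed colors in the negative layers.
- In every other row, give the whole tile in layer $i$ the color $\operatorname{sign}(i)(-1)^{i+j_2+\dots+j_d}$.

Next, cut the list of rows, without its first entry, into groups of $\nu$ consecutive rows, and discard any incomplete group. Each group determines a *route* in each long module. The route is the sequence of tiles that runs from layer $1$ to layer $q$ in the first row of the group, from layer $q$ back to layer $2$ in the second row, from layer $2$ to layer $q$ in the third, and so on. Its last tile is the *cap*.

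Routes are disjoint, and only the first tile of a route touches the core. In each of its $\nu$ rows a route passes straight through layers $3,\dots,q-1$, so it passes straight through at least $3H$ tiles. If $d=2$, then $\nu=1$ and routes never turn.

### 3.3. Filters

Let $\mathcal F$ be the set of rational numbers in $[2/\lambda_+,2/\lambda_-]$ with reduced denominator at most $H$. Let $T$ be the smaller of $|\mathcal F|$ and the number of routes. Choose $T$ routes and numbers $\rho_1<\dots<\rho_T$ in $\mathcal F$, and put

$$\lambda_t=2/\rho_t\in I.$$

Let $\sigma\in\{-1,1\}^T$ be any word. We overwrite the $t$-th route as follows. Write $\rho=\rho_t$ and

$$\delta_k=\lfloor k\rho\rfloor-\lfloor(k-1)\rho\rfloor,\qquad1\le k\le3H.$$

Since $2<\rho<\theta/2$, we have $2\le\delta_k\le\theta$.

1. Run a wire from the core to the cap, using plain tiles where the route goes straight and bent tiles where it turns. Number its pixels $1,\dots,\ell$, starting next to the core. The core pixel adjacent to pixel $1$ is the *root* $z_t$.
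2. Replace the first $3H$ plain tiles by notched tiles. Each offers two consecutive positions for the notch. Choose the position $i_k$ of the $k$-th notch so that $i_k\equiv\lfloor k\rho\rfloor\pmod2$. With $i_0=0$, we have $i_k-i_{k-1}\ge\theta$, so $i_k-i_{k-1}-\delta_k$ is even and nonnegative.
3. Color the $k$-th *block* of the wire, namely pixels $i_{k-1}+1,\dots,i_k$, by repeated pairs $(+1,-1)$ followed by $\delta_k$ entries $+1$. After the last block, alternate colors, starting with $+1$.
4. Reflect the route in the core, and give each reflected pixel the opposite of the original color. The reflected wire is the *twin*. Finally, color both the cap and its reflection entirely with $\sigma_t$.

This defines the image $f^\sigma$. By Lemma 3.1, every pixel outside the hub, the filter wires and their twins is an anchor. The construction also has the following property.

**(A)** In any module, take a line parallel to the $x_1$-axis other than the link. Its two pixels adjacent to the core are either anchors of opposite colors, or the first pixels of a filter wire and its twin.

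## 4. Global minimizers at the selected values of $\lambda$

Note that $Z$ and $\lambda_1>\dots>\lambda_T$ do not depend on $\sigma$.

**Theorem 4.1.** *Fix $d\ge2$, $0<\varepsilon<1$ and a nondegenerate closed interval $I\subset(0,1)$. There is $c>0$ such that the following holds for all large even $n$. We have $T\ge cN^{2/3}$ and $|Z|\ge(1-\varepsilon)N$. For every $\sigma\in\{-1,1\}^T$, every $0<p\le1$ and every $t$, each minimizer of (1) with $f=f^\sigma$ and $\lambda=\lambda_t$ equals $(1+\sigma_t)/2$ on all of $Z$.*

We divide the proof into four lemmas, which are proved in the subsections below. For $h=(h_1,\dots,h_\ell)$, put $P_j=h_1+\dots+h_j$ for $0\le j\le\ell$, and define

$$\tau(h)=\max\big\{0,\ 2-(\max_jP_j-\min_jP_j)\big\}.$$

**Lemma 4.1.** *For $\eta=\pm1$, fix $s_{\ell+1}=\eta$, and define $\mu(h,\eta)$ by*

$$\min_{s_1,\dots,s_\ell=\pm1}\Big(\sum_{i=0}^{\ell}|s_{i+1}-s_i|-\sum_{i=1}^\ell h_is_i\Big)=\mathrm{const}-\mu(h,\eta)s_0,\qquad s_0=\pm1.$$

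*Then $\mu(h,\eta)+\mu(-h,\eta)=\eta\,\tau(h)$.*

**Lemma 4.2.** *On the $t$-th filter wire, let $h_i$ be $\lambda g_i$ plus the wall sum of pixel $i$, and put $\tau_t(\lambda)=\tau(h)$. Then $\tau_t(\lambda_t)>0$, and $\tau_t(\lambda_{t'})=0$ for $t'\ne t$.*

**Lemma 4.3.** *At $\lambda=\lambda_t$, every binary minimizer has color $\sigma_t$ on all of $Z$.*

**Lemma 4.4.** *For large even $n$, $T\ge cN^{2/3}$.*

### 4.1. Proof of Lemma 4.1

We use the standard elimination rule for total variation on a path (see [12]). Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Checking the two values of $s$ shows that, for every real $a$,

$$\min_{s'=\pm1}\big(|s-s'|-as'\big)=\mathrm{const}-\operatorname{clip}(a)\,s.$$

Also $|\eta-s_\ell|=1-\eta s_\ell$. Eliminating $s_\ell,\dots,s_1$ in turn gives $\mu(h,\eta)=m_0$, where

$$m_\ell=\eta,\qquad m_{j-1}=\operatorname{clip}(h_j+m_j).$$

Since $\operatorname{clip}$ is odd, $\mu(-h,\eta)=-\mu(h,-\eta)$. It remains to show that $\mu(h,1)-\mu(h,-1)=\tau(h)$.

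Put $y_j=m_j+P_j$, and let $\pi_j$ be the projection onto $J_j=[P_j-1,P_j+1]$. The recursion becomes $y_{j-1}=\pi_{j-1}(y_j)$, and the two starting values $y_\ell$ are the endpoints of $J_\ell$. Projections are continuous and nondecreasing, so $\mu(h,1)-\mu(h,-1)$ is the length of $\pi_0\circ\dots\circ\pi_{\ell-1}(J_\ell)$.

The map $\pi_j$ sends an interval to its intersection with $J_j$ if the two meet, and to a single point otherwise. The final image is therefore $\bigcap_jJ_j$ if this is nonempty, and a point otherwise. In both cases its length is $\tau(h)$. □

### 4.2. Proof of Lemma 4.2

The idea is that a digital straight segment determines its slope up to nearby Farey fractions (see [5]). Write $\rho=\rho_t=a/b$ in lowest terms, and let $r=2/\lambda>2$. At the end of block $k$, the quantity $P_j/\lambda$ equals

$$e_k=\lfloor k\rho\rfloor-kr,\qquad e_0=0.$$

Within block $k$ and before its last pixel, $P_j/\lambda$ stays in $[e_{k-1},\,e_{k-1}+\delta_k-1]$, because $\delta_k\ge2$. It reaches the upper endpoint, which equals $e_k+r-1$, just before the notch. After the last block it takes only the values $e_{3H}$ and $e_{3H}+1<e_{3H}+r-1$. Hence

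$$\max_jP_j=\lambda\Big(r-1+\max_{1\le k\le3H}e_k\Big),\qquad\min_jP_j=\lambda\min_{0\le l\le3H}e_l.$$

Since $\lambda r=2$, this gives

$$\tau_t(\lambda)=\lambda\max\Big\{0,\ 1-\max_{k,l}(e_k-e_l)\Big\}.\tag{4}$$

With braces denoting fractional parts,

$$e_k-e_l=\{l\rho\}-\{k\rho\}+(k-l)(\rho-r).\tag{5}$$

If $r=\rho$, then (5) is at most $1-1/b$. By (4), $\tau_t(\lambda_t)\ge\lambda_t/b>0$.

Now let $r=\rho_{t'}\ne\rho$. Then $|\rho-r|\ge1/(bH)$. Each of the ranges $\{1,\dots,H\}$ and $\{2H+1,\dots,3H\}$ contains every residue modulo $b$. So we can choose $k$ in one range and $l$ in the other such that

$$\{k\rho\}=0,\qquad\{l\rho\}=1-1/b,\qquad(k-l)(\rho-r)>0.$$

Since $|k-l|\ge H$, the right side of (5) is at least $1$. By (4), $\tau_t(\lambda_{t'})=0$. □

### 4.3. Proof of Lemma 4.3

By Lemma 2.3, we may fix $s=g$ outside the hub, the filter wires and their twins. No edge joins two of these wires, and each meets the hub in a single edge, at its root. We can therefore minimize (2) over each wire separately.

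The twin of a wire with fields $h$ has fields $-h$, and their caps have the same color. By Lemma 4.1, the $t'$-th pair contributes $-\sigma_{t'}\tau_{t'}(\lambda)s_{z_{t'}}$ plus a constant. At $\lambda=\lambda_t$, Lemma 4.2 leaves only the term $-\sigma_t\tau s_{z_t}$, where $\tau=\tau_t(\lambda_t)>0$.

Next consider the edges from the hub to anchors. On the link outside the cores, the wall sums vanish. On a one-hyperplane core, the contributions cancel by (A). In the final module, let $L$ be a line parallel to the $x_1$-axis other than the link, with first and last core pixels $L'$ and $L''$. By (A), its two anchors contribute $-\varphi_L(s_{L''}-s_{L'})$ plus a constant, where $\varphi_L=\pm1$.

So the restriction to $Z$ of any binary minimizer minimizes

$$\mathcal E(s)=\sum_{\substack{xy\in E\\x,y\in Z}}|s_x-s_y|-\lambda\sum_{x\in Z}g_xs_x-\sum_L\varphi_L(s_{L''}-s_{L'})-\sigma_t\tau s_{z_t}.\tag{6}$$

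Let $\Gamma$ be the graph on $Z$ formed by the edges of the link and the edges within each core hyperplane. It is connected. It also has a perfect matching. Indeed, each hyperplane can be matched in the $x_2$-direction because $n$ is even, and the rest of the link consists of segments of the even lengths $qw$ and $2w$. Matched pixels have opposite data, so

$$\sum_{x\in Z}g_x=0\qquad\text{and}\qquad\Big|\sum_{x\in Z}g_xs_x\Big|\le\sum_{xy\in\Gamma}|s_x-s_y|.$$

The edges of $L$ between $L'$ and $L''$ are not in $\Gamma$, and they contribute at least $|s_{L''}-s_{L'}|$ to the first sum in (6). Therefore

$$\mathcal E(s)\ \ge\ (1-\lambda)\sum_{xy\in\Gamma}|s_x-s_y|-\sigma_t\tau s_{z_t}\ \ge\ -\tau.$$

The constant state $s\equiv\sigma_t$ has $\mathcal E(s)=-\tau$. Since $\lambda<1$, $\tau>0$ and $\Gamma$ is connected, no other state gives equality. □

### 4.4. Proof of Lemma 4.4

By (3), $q=\Theta(n^{2/3})$, $\nu=\Theta(n^{(d-2)/3})$ and $H=\Theta(N^{1/3})$. There are $\Theta(n^{1/3})$ long modules, each with $\Theta(n^{d-1}/\nu)$ routes. The number of routes is thus $\Theta(n^{2d/3})=\Theta(N^{2/3})$.

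The interval $[2/\lambda_+,2/\lambda_-]$ contains $[j/m,(j+1)/m]$ for some fixed positive integers $j,m$. Hence $\mathcal F$ contains $(j+\xi)/m$ for every rational $\xi\in[0,1]$ with denominator at most $H/m$. The number of rationals in $[0,1]$ with denominator at most $X$ is $(3/\pi^2+o(1))X^2$ [9, Theorem 330]. So $|\mathcal F|=\Omega(H^2)=\Omega(N^{2/3})$. □

Lemma 2.1 extends Lemma 4.3 to all minimizers and all $0<p\le1$. Together with Lemma 4.4 and the bound on $|Z|$ in Section 3.2, this proves Theorem 4.1.

## 5. Break-ups over all $\lambda$

We now take the alternating word $\sigma_t=(-1)^t$. Each time the hub changes color, it leaves behind the tiles of its former color.

**Lemma 5.1.** *There is $c'>0$ with the following property for all large even $n$. Let $u$ and $u'$ be any minimizers for $f^\sigma$ at $\lambda_t$ and $\lambda_{t+1}$. Then some cluster $C$ of $u$ contains at least $c'N$ clusters of $u'$, each a proper subset of $C$. For every edge joining one of these clusters to the rest of $C$, both endpoints have strictly more neighbors inside $C$ than outside.*

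*Proof.* By Theorem 4.1, the hub lies in a single cluster $C$ of $u$. Take a short module, and a row that neither contains the link nor shares a face with the row that does. Of the two tiles of this row that touch the core, exactly one has color $\sigma_t$. Call it $B$. There are $\Theta(n)$ short modules and $\Theta(n^{d-1})$ such rows, so there are at least $c'N$ such tiles.

Every pixel outside $B$ and adjacent to it is either in the core or an anchor of color $-\sigma_t$. By Lemma 2.3, $B$ has color $\sigma_t$ in both $u$ and $u'$. The core has color $\sigma_t$ in $u$ and $-\sigma_t$ in $u'$. So $B\subsetneq C$, and $B$ is a cluster of $u'$.

An edge from $B$ to $C\setminus B$ joins some $x\in B$ to some $y$ in the core. The pixel $x$ has a neighbor in $B$ along each of the $d$ axes, and it is also adjacent to $y$. It thus has at least $d+1$ neighbors in $C$, out of at most $2d$. The pixel $y$ has at least $d\ge2$ neighbors in $C$, and its only neighbor outside $C$ is the reflection of $x$. □

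**Theorem 5.1.** *Fix $d\ge2$ and $0<p\le1$, and let $n\to\infty$ through even integers. The maximum, over binary data, of*

*(a) the number of critical values is $\Theta(N^{2/3})$;*

*(b) the least number of break-ups in a solution path is $\Theta(N^{5/3})$;*

*(c) the least number of pixel changes in a solution path is $\Theta(N^{5/3})$.*

*A single image attains all three lower bounds, and the constants do not depend on $p$.*

*Proof.* The upper bounds are Lemma 2.2. For the lower bounds, fix any $\varepsilon$ and $I$, and use $f^\sigma$ with the alternating word.

Suppose that $V$ were affine on $[\lambda_{t+1},\lambda_t]$. The cost of a minimizer at the midpoint is an affine function of $\lambda$ that lies above $V$ and touches it there. That minimizer would then be optimal at both endpoints, contrary to Theorem 4.1. So each of the $T-1$ intervals $(\lambda_{t+1},\lambda_t)$ contains a critical value, which proves (a).

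Any solution path contains minimizers for $\lambda_1,\dots,\lambda_T$, in this order. Consecutive ones differ on all of $Z$. This gives at least $(T-1)(1-\varepsilon)N$ pixel changes and proves (c).

For (b), take two consecutive minimizers $u,u'$ among these, and mark one pixel in each of the clusters of $u'$ given by Lemma 5.1. In any sequence of splits and merges from $u$ to $u'$, the number of sets containing a marked pixel goes from $1$ to at least $c'N$. A split raises this number by at most one, and a merge does not raise it. The part of the path between $u$ and $u'$ therefore has at least $c'N-1$ break-ups. The total is at least $(T-1)(c'N-1)$. □

### 5.1. Consequences for extensions of the ht algorithm

The conjecture in [13] is stated informally, so we say exactly what is ruled out.

First, the proposed rule does not describe the passage from one minimizer to the next. By Lemma 5.1, a cluster of the current minimizer may have to shed $\Omega(N)$ pieces along edges at which neither endpoint is allowed to break away. This happens at $\Omega(N^{2/3})$ successive transitions.

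Second, no other rule restores the one-dimensional cost. Suppose that an algorithm produces exact minimizers for all $\lambda$ in order, and spends at least one operation on each split or on each changed pixel. By Theorem 5.1, it needs $\Omega(N^{5/3})$ operations in the worst case. In contrast, for $d=2$ a single value of $\lambda$ gives a planar minimum cut problem with several sources and sinks, which can be solved in $O(N\log^3N)$ time [2]. For such algorithms, all values of $\lambda$ together cost at least $N^{2/3-o(1)}$ times as much as one. The bound does not apply to algorithms that return a compressed description of the path or only approximate minimizers.

## 6. Summary

We have determined, up to constant factors, the worst-case size of the $L^1pTV$ solution path for binary data on nearest-neighbor cubic grids with free boundary and even side length. In every fixed dimension $d\ge2$, and for all $0<p\le1$, there can be $\Theta(N^{2/3})$ critical values and $\Theta(N^{5/3})$ unavoidable break-ups, and no more. One dimension requires no break-ups at all.

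The examples attach many narrow-band filters to one large region that is indifferent between black and white. The color of that region can then be prescribed freely at $\Omega(N^{2/3})$ values of $\lambda$ in any fixed subinterval of $(0,1)$. We have not determined the corresponding orders for grey-level data, fixed boundary values or isotropic discretizations.
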